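# Inheritance of the $P_{\#}$-property from principal submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real square matrix is a $P_{\#}$-matrix if it reverses the sign of no nonzero vector in its range. This property is known not to pass to principal submatrices. We ask whether it passes in the opposite direction. We prove that if a matrix of order $n$ has a null vector with no zero coordinate, and its principal submatrices of order $n-1$ are $P_{\#}$-matrices, then it is a $P_{\#}$-matrix. The null vector may be replaced by singularity and group invertibility when the rank is at most two, but not when it is three. We also prove that a group invertible matrix whose invertible principal submatrices are P-matrices is a $P_{\#}$-matrix. This covers every group invertible totally nonnegative matrix. Finally, we characterize the matrices all of whose principal submatrices are $P_{\#}$-matrices.

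*MSC:* 15A09, 15B48, 90C33

*Keywords:* $P_{\#}$-matrix; Principal submatrix; Group inverse; Totally nonnegative matrix; Linear complementarity problem

## 1. Introduction

For $A\in\mathbb{R}^{n\times n}$, let $R(A)$ and $\rho(A)$ denote the range and the spectral radius of $A$. For $\alpha\subseteq\{1,\dots,n\}$, the principal submatrix indexed by $\alpha$ is $A[\alpha]$. Deleting row and column $k$ of $A$ gives $A(k)$, and deleting coordinate $k$ of a vector $x$ gives $x^{(k)}$. We write $e^k$ for the $k$th coordinate vector and $x\circ y$ for the entrywise product. The matrix $A$ *reverses the sign* of $x$ if $x\circ Ax\le 0$.

A matrix is a *P-matrix* if its principal minors are positive, and a *$P_0$-matrix* if they are nonnegative. The empty matrix is regarded as a P-matrix of rank $0$ and determinant $1$. The linear complementarity problem $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge0$ and $x\circ(Ax+q)=0$. The following result is classical.

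**Theorem 1.1.** *[5,7,8] For $A\in\mathbb{R}^{n\times n}$, the following are equivalent:*

(a) *$A$ is a P-matrix.*

(b) *$A$ reverses the sign of no nonzero vector.*

(c) *$LCP(A,q)$ has exactly one solution for every $q$.*

Rajesh Kannan and Sivakumar [12] proposed a singular version of (b). They call $A$ a *$P_{\#}$-matrix* if
$$x\in R(A),\quad x\circ Ax\le0\ \Longrightarrow\ x=0 .$$
Jeyaraman and Sivakumar [9] used this notion in their study of singular M-matrices. A $P_{\#}$-matrix has a group inverse $A^{\#}$, which means that $\operatorname{rank}A=\operatorname{rank}A^2$ [1]. Also, $LCP(A,q)$ then has at most one solution in $R(A)$ (Theorem 2.11, [9]).

The link with principal submatrices, expressed by (a), appears to be lost in this extension. Remark 2.7 of [9] shows that the $P_{\#}$-property does not pass to principal submatrices. In fact, every square matrix $B$ is a principal submatrix of
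$$\begin{pmatrix}B&B\\ I-B&I-B\end{pmatrix},$$
which is idempotent and hence a $P_{\#}$-matrix. We ask the reverse question.

> *Does a singular matrix inherit the $P_{\#}$-property from its principal submatrices?*

An invertible matrix does not, as $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ shows. For singular matrices, we obtain three answers.

1. If $A$ has a null vector with no zero coordinate and $A(1),\dots,A(n)$ are $P_{\#}$-matrices, then so is $A$. In rank at most two, the null vector may be replaced by the assumption that $A$ is singular and $A^{\#}$ exists (Theorem 3.1). In rank three it may not (Remark 3.1).
2. If the invertible principal submatrices of $A$ are P-matrices, then $A$ is a $P_{\#}$-matrix exactly when $A^{\#}$ exists (Theorem 2.1).
3. All the principal submatrices of $A$ are $P_{\#}$-matrices if and only if each of them attains its rank on a principal submatrix that is a P-matrix. This holds if and only if $A+D$ is a $P_{\#}$-matrix for every nonnegative diagonal $D$ (Theorem 3.2).

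Let us compare these results with earlier work. In [9], the $P_{\#}$-property is established for group invertible M-matrices that are symmetric or have order at most three. Sivakumar, Sushmitha and Wendler [13] establish it for positive multiples of idempotents and for group invertible adequate matrices. Apart from the result on idempotents, all of these are special cases of Theorem 2.1. It is also shown in [13] that the classes of $P_0$-matrices and $P_{\#}$-matrices are incomparable, and that the $P_{\#}$-property can be destroyed by transposition or by adding a positive diagonal matrix. Theorem 3.2 determines exactly when it survives all nonnegative diagonal additions. One step in the proof of Theorem 2.1 is an argument of Poinas [11] from the theory of determinantal point processes. We have not found the question above in the literature.

The paper is organized as follows. Section 2 contains the lemmas on $P_{\#}$-matrices and the second result. Section 3 contains the first and third results, with examples showing their limits.

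## 2. Matrix classes

### 2.1. $P_{\#}$-matrices

By Theorem 1.1, an invertible $P_{\#}$-matrix is a P-matrix. We begin with two elementary lemmas.

**Lemma 2.1.** *Let $B$ have order $m$ and rank $r$.*

(a) *$B^{\#}$ exists if and only if $0$ is a root of $\det(tI+B)$ of multiplicity at most $m-r$. This holds if and only if the principal minors of order $r$ have a nonzero sum.*

(b) *If $B$ is a $P_{\#}$-matrix, then $B^{\#}$ exists and $\det(tI+B)=t^{m-r}\psi(t)$, where $\psi$ is a polynomial that is positive on $[0,\infty)$.*

**Proof.** (a): The group inverse exists exactly when the algebraic multiplicity of $0$ equals the nullity $m-r$. The coefficient of $t^{m-j}$ in $\det(tI+B)$ is the sum of the principal minors of order $j$, and it vanishes for $j>r$.

(b): An eigenvector for a real eigenvalue $\lambda\le0$ has its sign reversed, so it cannot lie in $R(B)$. Hence $B^{\#}$ exists and $B$ has no negative eigenvalue. Thus the monic polynomial $\psi$ has no root in $[0,\infty)$. □

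Call a column of $A$ *redundant* if it is a linear combination of the other columns. Column $k$ is redundant exactly when some null vector has a nonzero $k$th coordinate. So all the columns are redundant exactly when $A$ has a null vector with no zero coordinate.

**Lemma 2.2.** *If column $k$ of $A$ is redundant, then $R(A(k))=\{x^{(k)}:x\in R(A)\}$.*

**Proof.** We have $R(A)=\{Av:v_k=0\}$, and $(Av)^{(k)}=A(k)v^{(k)}$ whenever $v_k=0$. □

The next lemma moves a sign reversal onto a coordinate hyperplane. It is modelled on the classical relation between sign reversals and real eigenvalues of principal submatrices [7]. We use the Perron–Frobenius theorem for cones (Theorem 1.3.2, [2]): if a linear map on a finite dimensional real space leaves invariant a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue.

**Lemma 2.3.** *Suppose that $A^{\#}$ exists, $A$ has no negative eigenvalue, and $A$ is not a $P_{\#}$-matrix. Then $A$ reverses the sign of a nonzero vector in $R(A)$ that has a zero coordinate.*

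**Proof.** Assume the contrary, and take $0\ne x\in R(A)$ with $x\circ Ax\le0$. Then $x$ has no zero coordinate. Hence
$$K=\{v\in R(A):x\circ v\ge0\}$$
is a closed, convex, pointed cone, and $x$ lies in its interior relative to $R(A)$. We have $-Ax\in K$, and $Ax\neq0$ because $A^{\#}$ exists. Note that $A$ reverses the sign of every $v\in K$ with $-Av\in K$.

We claim that $-A^{\#}$ maps $K$ into $K$. Let $w\in K$ and $z=-A^{\#}w$, so that $z\in R(A)$ and $-Az=w$. Suppose that $z\notin K$. Then for some $t\in(0,1)$, the vector $p=(1-t)x+tz$ lies in $K$ and has a zero coordinate. Also,
$$-Ap=(1-t)(-Ax)+tw\in K .$$
The right hand side is nonzero, since $K$ is pointed and $Ax\ne0$. So $p\ne0$ and $A$ reverses its sign, contrary to our assumption. This proves the claim.

The restriction of $-A^{\#}$ to $R(A)$ is invertible, so its spectral radius $\mu$ is positive. By the Perron–Frobenius theorem, $\mu$ is an eigenvalue of this restriction. Then $-1/\mu$ is an eigenvalue of $A$, a contradiction. □

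### 2.2. Matrices with property (h)

We say that $A$ has *property (h)* if every invertible principal submatrix of $A$ is a P-matrix. Equivalently, $A$ is a $P_0$-matrix and
$$\det A[\gamma]=0,\quad \gamma\subseteq\delta\ \Longrightarrow\ \det A[\delta]=0 .$$
Recall that $A$ maps $R(A^n)$ bijectively onto itself, and that $R(A^n)=R(A)$ when $A^{\#}$ exists.

**Theorem 2.1.** *For $A\in\mathbb{R}^{n\times n}$, the following are equivalent:*

(a) *$A$ has property (h).*

(b) *There is an $s>0$ such that every nonzero $p\in\mathbb{R}^n$ has an index $i$ with $p_i\ne0$ and $0\le (Ap)_i/p_i\le s$.*

(c) *No principal submatrix $B$ of $A$ reverses the sign of a nonzero vector in $R(B^n)$.*

*In particular, a matrix with property (h) is a $P_{\#}$-matrix if and only if it has a group inverse.*

**Proof.** (a) ⟹ (b): For $\gamma\subseteq\{1,\dots,n\}$, let $M_\gamma(s)$ be the matrix whose $i$th row is that of $A$ if $i\in\gamma$, and that of $sI-A$ otherwise. By multilinearity in the rows,
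$$\det M_\gamma(s)=\sum_{\delta\supseteq\gamma}(-1)^{|\delta\setminus\gamma|}\,s^{\,n-|\delta|}\det A[\delta].$$
If $\det A[\gamma]=0$, then every term vanishes by property (h). Otherwise this polynomial in $s$ has the positive leading coefficient $\det A[\gamma]$. So we can fix $s>0$ such that $\det M_\gamma(s)\ge0$ for all $\gamma$, and $\det M_\emptyset(s)>0$.

Suppose that some $p\neq0$ has no index as in (b). Put $u=Ap$ and $w=sp-Ap$. For each $i$, either $u_iw_i<0$ or $u_i=w_i=0$. Hence there are $d_i>0$ with $w_i+d_iu_i=0$. With $D=\operatorname{diag}(d_1,\dots,d_n)$, this reads $(sI-A+DA)p=0$. But multilinearity gives
$$\det(sI-A+DA)=\sum_\gamma\Big(\prod_{i\in\gamma}d_i\Big)\det M_\gamma(s)>0,$$
a contradiction.

(b) ⟹ (c): Extending vectors by zeros shows that (b) passes to principal submatrices. So it suffices to treat $B=A$. By (b), $A$ has no negative eigenvalue.

Let $0\ne x\in R(A^n)$ and $y=Ax$, so that $y\ne0$. For $\varepsilon>0$, put
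$$p^\varepsilon=(A+\varepsilon I)^{-1}y .$$
Then $0\neq p^\varepsilon\in R(A^n)$. Since $A$ is invertible on this subspace, $p^\varepsilon\to x$ as $\varepsilon\to0$.

Apply (b) to $p^\varepsilon$. One index $i$ works along a sequence of values of $\varepsilon$ tending to $0$. Along that sequence,
$$p^\varepsilon_i\neq0,\qquad y_i=\lambda_\varepsilon\, p_i^\varepsilon,\qquad \varepsilon\le\lambda_\varepsilon\le s+\varepsilon .$$
Therefore $y_i\ne0$ and $p_i^\varepsilon y_i\ge y_i^2/(s+\varepsilon)$. In the limit,
$$x_i(Ax)_i\ge y_i^2/s>0 .$$

(c) ⟹ (a): Apply Theorem 1.1 to each invertible principal submatrix.

The last assertion follows from (c) and Lemma 2.1(b). □

**Remark 2.1.** The inequalities $\det M_\gamma(s)\ge0$ say that $A/s$ is the kernel of a determinantal point process (Proposition 2, [3]). Their equivalence with the condition in (b) is due to Poinas (Theorem 2.1, [11]), and the second paragraph of the proof reproves the implication we need. What is added here is the connection with property (h), and the strict inequality on $R(A^n)$.

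A matrix is *totally nonnegative* if all its minors are nonnegative. We write $|B|$ for the entrywise absolute value of $B$.

**Corollary 2.1.** *Let $A$ satisfy one of the following conditions:*

(a) *$A$ is totally nonnegative.*

(b) *$A$ is a $P_0$-matrix and $\det A[\alpha\cup\beta]\le\det A[\alpha]\det A[\beta]$ for all disjoint $\alpha,\beta$.*

(c) *$A$ is a $P_0$-matrix and, whenever $\det A[\gamma]=0$, the rows or the columns of $A$ indexed by $\gamma$ are linearly dependent.*

(d) *$A=tI-B$, where $t>0$ and $\rho(|B|)\le t$.*

*Then $A$ is a $P_{\#}$-matrix if and only if $A^{\#}$ exists. In that case, $LCP(A,q)$ has at most one solution in $R(A)$ for every $q$.*

**Proof.** We verify property (h). In case (a), it holds because an invertible totally nonnegative matrix has positive principal minors (Chapter 1, [10]). In cases (b) and (c), it is immediate.

In case (d), suppose that Theorem 2.1(b) fails for $s=2t$ and some $p\ne0$. Then $|(Bp)_i|>t|p_i|$ whenever $p_i\ne0$. Thus $|B||p|\ge t'|p|$ for some $t'>t$, which forces $\rho(|B|)\ge t'$, a contradiction.

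The assertion on $LCP(A,q)$ follows from Theorem 2.11 of [9]. □

Case (c) contains Theorem 2.13 of [13] on adequate matrices. Case (d) allows arbitrary signs. Its special case $B\ge0$ is the statement about M-matrices that is recorded as open in Remark 2.11 of [13].

## 3. Inheritance of the $P_{\#}$-property

The first theorem of this section uses only the principal submatrices of order $n-1$. In contrast with Theorem 2.1, it allows negative principal minors.

**Theorem 3.1.** *Let $n\ge2$, and let $A(1),\dots,A(n)$ be $P_{\#}$-matrices. Suppose that one of the following holds:*

(a) *$A$ has a null vector with no zero coordinate.*

(b) *$A$ is singular, $A^{\#}$ exists and $\operatorname{rank}A\le2$.*

*Then $A$ is a $P_{\#}$-matrix.*

**Proof.** Put $r=\operatorname{rank}A$, $\varphi(t)=\det(tI+A)$ and $\varphi_k(t)=\det(tI+A(k))$. Then
$$\varphi'(t)=\sum_{k=1}^n\varphi_k(t). \tag{1}$$
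By Lemma 2.1(b), each $\varphi_k$ is positive on $(0,\infty)$. In both cases $\varphi(0)=0$. So $\varphi$ is positive on $(0,\infty)$, and $A$ has no negative eigenvalue.

*Case (a).* Every column is redundant. We first show that $A^{\#}$ exists. Since $R(A)\ne\mathbb{R}^n$, there is a $j$ with $e^j\notin R(A)$. The map $x\mapsto x^{(j)}$ is then injective on $R(A)$, so $\operatorname{rank}A(j)=r$ by Lemma 2.2. By (1) and Lemma 2.1(b),
$$\varphi'(t)\ge\varphi_j(t)=t^{\,n-1-r}\psi(t)\quad (t>0),\qquad \psi(0)>0 .$$
Hence $0$ is a root of $\varphi$ of multiplicity at most $n-r$, and $A^{\#}$ exists.

Suppose that $A$ is not a $P_{\#}$-matrix. By Lemma 2.3, there are a nonzero $x\in R(A)$ and an index $k$ with $x\circ Ax\le0$ and $x_k=0$. Then
$$x^{(k)}\ne0\quad\text{and}\quad A(k)x^{(k)}=(Ax)^{(k)},$$
so $A(k)$ reverses the sign of $x^{(k)}$. By Lemma 2.2, $x^{(k)}\in R(A(k))$. This contradicts the hypothesis on $A(k)$.

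*Case (b).* Suppose that $A$ is not a $P_{\#}$-matrix. Take $x$ and $k$ from Lemma 2.3 as before, and note that $y=Ax\ne0$. The argument just given shows that column $k$ is not redundant. So the other columns span a space of dimension at most one, say $Ae^j=c_ja$ for $j\ne k$. Then
$$y=\sigma a,\qquad \sigma=\sum_{j\ne k}c_jx_j\neq0 .$$
In particular, these columns are not all zero. Hence $r=2$, and $n\ge3$ because $A$ is singular.

The $n-1\ge2$ numbers $c_jx_j/\sigma$ have sum $1$. Choose $j\neq k$ with $c_jx_j/\sigma<1$. Then $c_lx_l\ne0$ for some $l\notin\{j,k\}$. So column $j$ is redundant, and $0\ne x^{(j)}\in R(A(j))$. Moreover,
$$A(j)x^{(j)}=\Big(1-\frac{c_jx_j}{\sigma}\Big)y^{(j)} .$$
Thus $A(j)$ reverses the sign of $x^{(j)}$, a contradiction. □

For a generic matrix of rank $r$, the $P_{\#}$-property therefore propagates from any single order $m\ge r$ to all larger orders.

**Corollary 3.1.** *Let $A$ have rank $r\ge1$, and let any $r$ columns of $A$ be linearly independent. Let $r\le m\le n$. If all the principal submatrices of order $m$ are $P_{\#}$-matrices, then so are all those of order at least $m$, including $A$.*

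**Proof.** In a principal submatrix of order greater than $r$, every column is redundant. Use Theorem 3.1(a) and induction on the order. □

**Remark 3.1.** The matrix $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ shows that the group inverse is needed in Theorem 3.1(b). We now show that the bound on the rank cannot be raised. Let $A=XY^T\in\mathbb{R}^{9\times9}$, where
$$X^T=\begin{pmatrix}0&1&1&1&-1&1&8&-8&-8\\1&0&0&1&-1&1&0&0&0\\0&0&0&0&1&1&1&1&1\end{pmatrix},$$
$$Y^T=\begin{pmatrix}1&0&0&0&0&0&0&0&0\\1&-2&-2&1&0&0&0&0&0\\0&-9&-9&-6&2&2&1&-1&-1\end{pmatrix}.$$
The matrix
$$Y^TX=\begin{pmatrix}0&1&0\\-3&2&0\\0&-6&3\end{pmatrix}$$
is invertible, so $A$ has rank three and $A^{\#}$ exists. The first column $x$ of $X$ lies in $R(A)$, and
$$x\circ Ax=(0,0,0,-3,-3,-3,0,0,0)^T .$$
Hence $A$ is not a $P_{\#}$-matrix.

We claim that every $A(k)$ is a $P_{\#}$-matrix. Let $X_k$ and $Y_k$ be obtained by deleting row $k$. A vector in $R(A(k))$ has the form $X_kv$ with $v\in R(Y_k^T)$, and its image is $X_kw$ with $w=Y_k^TX_kv$. Suppose that
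$$(Xv)_i(Xw)_i\le0\quad\text{for all } i\ne k. \tag{2}$$
We show that $v=0$.

If $k=1$, then $v_1=0$ and $w=(0,\,v_2,\,3v_3-6v_2)^T$. Taking $i=4$ in (2) gives $v_2=0$, and then $i=7$ gives $v_3=0$.

Let $k\ge2$. Then $w_1=v_2$ and $w_2=bv_2-av_1$, with $a$ and $b$ as in the following table.

| $k$ | 2, 3 | 4 | 5 | 6 | 7 | 8, 9 |
|---|---|---|---|---|---|---|
| $(a,b)$ | $(1,2)$ | $(4,1)$ | $(3,2)$ | $(3,2)$ | $(3,2)$ | $(3,2)$ |
| $(c,\theta)$ | $(3,-3)$ | $(3,-2)$ | $(1,-2)$ | $(1,2)$ | $(2,4)$ | $(4,2)$ |

Using (2) for $i=1$ and for one of $i=2,3$, we get $bv_2^2\le av_1v_2\le0$. So $v_2=0$, and then $w_3=c(v_3-\theta v_1)$, with $c$ and $\theta$ as in the table. If $v_1=0$, any remaining index $i\ge5$ gives $v_3=0$. Otherwise, scale $v$ so that $v_1=1$.

- If $k\le5$, then $i=7$ gives $(v_3+8)w_3\le0$. Hence $v_3\le\theta<-1$ and $w_3\le0$. The product in (2) for $i=6$ is then $(v_3+1)(w_3-a)>0$.
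- If $k\ge6$, then one of $i=8,9$ gives $(v_3-8)w_3\le0$. Hence $v_3\ge\theta>1$ and $w_3\ge0$. The product for $i=5$ is then $(v_3-1)(w_3+a)>0$.

Both cases contradict (2), and the claim follows.

We next consider principal submatrices of all orders. Following the terminology of Cottle [4] for Q-matrices, we call $A$ *completely $P_{\#}$* if every principal submatrix of $A$, including $A$, is a $P_{\#}$-matrix. For invertible $A$, the equivalence of (a) and (c) below reduces to the sign reversal criterion of Theorem 1.1.

**Theorem 3.2.** *Let $A\in\mathbb{R}^{n\times n}$ have rank $r$. The following are equivalent:*

(a) *$A$ is completely $P_{\#}$.*

(b) *Every principal submatrix of order at most $r+1$ is a $P_{\#}$-matrix.*

(c) *For every $\alpha$, there is a $\beta\subseteq\alpha$ such that $A[\beta]$ is a P-matrix and $|\beta|=\operatorname{rank}A[\alpha]$.*

(d) *$A$ has property (h), and every principal submatrix has a group inverse.*

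(e) *$A+D$ is a $P_{\#}$-matrix for every nonnegative diagonal matrix $D$.*

**Proof.** (a) ⟹ (b): This is trivial.

(b) ⟹ (c): Choose $\beta\subseteq\alpha$ of the largest size with $A[\beta]$ invertible. Since $|\beta|\le r$, the matrix $A[\beta]$ is a P-matrix.

Suppose that $\operatorname{rank}A[\alpha]>|\beta|$. Then the Schur complement of $A[\beta]$ in $A[\alpha]$ has a nonzero entry, say in position $(i,j)$. For $\gamma=\beta\cup\{i,j\}$, we have
$$|\beta|+1\le\operatorname{rank}A[\gamma]\le r .$$
So $|\gamma|\le r+1$, and $A[\gamma]$ is a $P_{\#}$-matrix. By Lemma 2.1, it has a nonzero principal minor of order $\operatorname{rank}A[\gamma]$. This contradicts the choice of $\beta$.

(c) ⟹ (d): If $A[\alpha]$ is invertible, then $\beta=\alpha$. So $A$ has property (h), and in particular it is a $P_0$-matrix. For any $\alpha$, the principal minors of $A[\alpha]$ of order $\operatorname{rank}A[\alpha]$ then have a positive sum. Apply Lemma 2.1(a).

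(d) ⟹ (a): Apply Theorem 2.1 to each principal submatrix.

(c) ⟹ (e): Since (c) implies (a), it suffices to show that $A'=A+d\,e^k(e^k)^T$ satisfies (c) for every $d>0$ and every $k$. Only the sets $\alpha$ containing $k$ need to be checked. Place the index $k$ last and write
$$A[\alpha]=\begin{pmatrix}C&u\\ v^T&a_{kk}\end{pmatrix},\qquad m=\operatorname{rank}C .$$
By (c), $A[\alpha]$ has a principal P-submatrix of order $\operatorname{rank}A[\alpha]$. Removing the index $k$, if it occurs, leaves a P-submatrix of $C$. Hence $\operatorname{rank}A[\alpha]\le m+1$.

It follows that $u\in R(C)$ or $v\in R(C^T)$, for otherwise the rank would be $m+2$. Neither condition involves $a_{kk}$, so $\operatorname{rank}A'[\alpha]\le m+1$ as well.

Now choose $\beta\subseteq\alpha\setminus\{k\}$ with $|\beta|=m$ and $A[\beta]$ a P-matrix. Since $A$ is a $P_0$-matrix, for every $\gamma\subseteq\beta$ we have
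$$\det A'[\gamma\cup\{k\}]=\det A[\gamma\cup\{k\}]+d\det A[\gamma]>0 .$$
So $A'[\beta\cup\{k\}]$ is a P-matrix of order $m+1$, as required.

(e) ⟹ (c): Let $\varepsilon>0$. By Lemma 2.1(b) applied to $A$, the $P_{\#}$-matrix $A+\varepsilon I$ is invertible, and hence is a P-matrix. Letting $\varepsilon\to0$ shows that $A$ is a $P_0$-matrix.

Fix $\alpha$ and $t>0$. Let $D$ be diagonal, with entries $0$ on $\alpha$ and $t$ elsewhere. For every $\gamma$,
$$\det (A+D)[\gamma]=\sum_{\gamma\cap\alpha\,\subseteq\,\delta\,\subseteq\,\gamma}t^{|\gamma\setminus\delta|}\det A[\delta]. \tag{3}$$
If $A[\alpha]$ is invertible, then (3) gives $\det(A+D)>0$. In that case $A+D$ is a P-matrix, and so is its principal submatrix $A[\alpha]$. Thus $A$ has property (h).

For arbitrary $\alpha$, put $m=\operatorname{rank}A[\alpha]$. Take an invertible $m\times m$ submatrix of $A[\alpha]$, and border it in $A+D$ by all the rows and columns outside $\alpha$. The resulting determinant is a polynomial in $t$ with a nonzero coefficient of $t^{\,n-|\alpha|}$. So, for large $t$,
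$$\operatorname{rank}(A+D)\ge m+n-|\alpha| .$$
By Lemma 2.1, there is a $\gamma$ with $|\gamma|=\operatorname{rank}(A+D)$ and $\det(A+D)[\gamma]\ne0$. Then $|\gamma\cap\alpha|\ge m$. By (3) and property (h), $A[\gamma\cap\alpha]$ is a P-matrix. Its order cannot exceed $m$, which proves (c). □

**Corollary 3.2.**

(a) *If $A$ is singular, $A^{\#}$ exists and every proper principal submatrix of $A$ is a $P_{\#}$-matrix, then $A$ is a $P_{\#}$-matrix.*

(b) *If $A$ is completely $P_{\#}$, then so are $A^T$ and $D_1AD_2+D$, where $D_1,D_2$ are positive diagonal matrices and $D$ is a nonnegative diagonal matrix.*

**Proof.** The assumptions in (a) give Theorem 3.2(d). For (b), condition (c) of Theorem 3.2 is unchanged by transposition and by positive diagonal scaling. The proof of (c) ⟹ (e) shows that it is also preserved by adding $D$. □

**Remark 3.2.** The order $r+1$ in Theorem 3.2(b) is best possible for every $r\ge1$. Let $A$ be upper bidiagonal of order $r+1$, with diagonal $(0,1,\dots,1,0)$ and all superdiagonal entries equal to $-1$. It has rank $r$ and a double eigenvalue $0$, so it has no group inverse and is not a $P_{\#}$-matrix. Every proper principal submatrix is a direct sum of triangular blocks, each with at most one zero on its diagonal. Such a matrix has a group inverse and property (h), and so it is a $P_{\#}$-matrix.

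We end with the two classes introduced in [9]. A matrix $A$ is *strictly range semimonotone* if it reverses the sign of no nonzero nonnegative vector in $R(A)$. It is *range column sufficient* if $x\in R(A)$ and $x\circ Ax\le0$ imply $x\circ Ax=0$.

**Remark 3.3.** Suppose that all the principal submatrices of $A$ have group inverses. By Theorem 3.2, the $P_{\#}$-property then passes from the invertible principal submatrices to $A$. Neither of the two properties just defined behaves in this way. Let
$$F=\begin{pmatrix}1&-1&1&1\\-1&1&-1&1\\-1&0&1&1\\5&-5&5&1\end{pmatrix},\qquad G=\begin{pmatrix}1&1&1&1\\1&1&2&1\\1&0&1&1\\1&-1&-1&1\end{pmatrix}.$$
Both have rank three, and Lemma 2.1(a) shows that all their principal submatrices have group inverses.

The invertible principal submatrices of $F$ lie in $F(1)$ or $F(2)$. Neither of these reverses the sign of a nonzero nonnegative vector, as one sees by examining the rows with original indices $3,2,4$ and $1,3,4$, respectively, in that order. However, $x=(2,3,1,0)^T$ is orthogonal to the left null vector $(3,-2,0,-1)^T$. So $x\in R(F)$, and $Fx=(0,0,-1,0)^T$. Thus $F$ is not strictly range semimonotone.

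The invertible principal submatrices of $G$ lie in $G(1)$, which is a P-matrix, or in $G(4)$, whose symmetric part is positive semidefinite. So they are column sufficient [6]. However, $x=(-3,0,2,1)^T$ is orthogonal to the left null vector $(1,-2,2,-1)^T$. So $x\in R(G)$, and $x\circ Gx=(0,0,0,-4)^T$. Thus $G$ is not range column sufficient.
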